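\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\axiom}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title{The Shapley index for streaming problems without additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shapley index splits each subscription to a streaming platform equally among the artists the subscriber played. Berganti\~{n}os and Moreno-Ternero characterized it by additivity and three other axioms. Assuming infinitely many potential users, we characterize the same rewards with an ordinal, one-sided condition in place of additivity: when two markets merge, no artist's revenue share falls below both of her previous shares. The other axioms are relaxed too. The main step shows that, with at least three artists, this condition and two elementary bounds on each reward force an additive representation, without anonymity or continuity. For three or more artists we also find all the reward schemes that appear when users are not required to have equal impact. They depart from the Shapley rewards only if some user streams the whole catalogue.
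\end{abstract}

\newpage

\section{Introduction}

A streaming platform charges its subscribers a flat fee and must then decide how much of the proceeds each artist has earned. Three answers dominate the literature. The \textit{pro-rata} method divides total revenue in proportion to total streams. The \textit{user-centric} method divides each fee in proportion to the streams of the user who paid it (e.g., Alaei et al., 2022; Berganti\~{n}os and Moreno-Ternero, 2025a). The \textit{Shapley index} divides each fee equally among the artists that this user played.\footnote{The same formula was proposed for museum passes by Ginsburgh and Zang (2003).}

Berganti\~{n}os and Moreno-Ternero (2024), henceforth BM, prove that the Shapley index is characterized by \textit{additivity}, \textit{reasonable lower bound}, \textit{equal global impact of users} and \textit{symmetry on fans}. Additivity carries most of the weight, because it reduces every problem to problems with one user. It plays the same role in Gon\c{c}alves-Dosantos et al. (2024) and in the later characterizations of Berganti\~{n}os and Moreno-Ternero (2025b, 2026). Yet whether subscriptions should be accounted for one at a time is a large part of what a platform has to decide. One would prefer to obtain this feature as a conclusion.

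We do so here. Suppose that an artist obtains 3\% of the revenue in one country and 5\% in another, and that the platform merges the two accounts. We ask only that she obtain at least 3\% of the joint revenue. We call this \textit{lower consistency}. It is one half of the strong population consistency axiom that Aziz et al. (2024) introduced for budget division. Our results, all of which assume infinitely many potential users and artists, are as follows.

First, the Shapley rewards are characterized by lower consistency and three further axioms, each an immediate consequence of the hypotheses of BM (Theorem \ref{main}). Their theorem is thus a special case. Reasonable lower bound, which constrains groups of artists, is reduced to two bounds for each artist. Symmetry is imposed only on one-user problems. Equal impact is stated for shares and, with three or more artists, is needed only for two-user problems. The key is Proposition \ref{rep}: with three or more artists, lower consistency and the individual bounds already imply that shares come from additive scores.

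Second, we remove equal impact and identify all the rewards that remain when there are at least three artists (Theorem \ref{family}). The only freedom is the weight of a user who streams all $n$ artists, which may be any number in $[0,\frac{n}{n-1}]$.

Third, we strengthen the characterization in BM that rests on \textit{equal impact of artists}. With three or more artists, additivity can be weakened to lower consistency while equal global impact of users is deleted (Theorem \ref{artists}). Alternatively, if equal impact of artists also covers departures that make users leave the platform, additivity can be deleted with nothing in its place (Theorem \ref{exit}).

Section 2 sets up the model and Section 3 recalls the result to be improved. Section 4 contains the characterizations, and Section 5 compares them with earlier work. Section 6 discusses the limits of the analysis. The appendix deals with the independence of the axioms.

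\section{Preliminaries}

The model is that of Berganti\~{n}os and Moreno-Ternero (2025a). There are infinite sets of potential artists and of potential users.\footnote{BM take these sets to be sufficiently large, and Berganti\~{n}os and Moreno-Ternero (2026) typically identify them with the positive integers. Example \ref{finite} shows that Theorems \ref{main} and \ref{family} need infinitely many potential users.} A \textbf{problem} $P=(N,M,t)$ consists of a finite set $N$ of $n\geq 1$ artists, a finite set $M$ of $m\geq 1$ users, and nonnegative integers $t_{ij}$ that count the streams of artist $i$ by user $j$. Each user pays $1$, and her \textit{list} $L^{j}=\{i\in N:t_{ij}>0\}$ is nonempty.

The \textit{fans} and the \textit{exclusive fans} of artist $i$ are
\[
F_{i}=\{j\in M:i\in L^{j}\}\quad\text{and}\quad E_{i}=\{j\in M:L^{j}=\{i\}\}.
\]
An artist without fans is \textit{null}. A user with $L^{j}=N$ is an \textbf{omnivore}.

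Two problems are \textit{disjoint} if they have the same artists and no common user. Their \textit{merger} $P\oplus P^{\prime}$ contains the users of both, with their streams. For $j\in M$, let $P^{j}$ be the problem that retains only user $j$. For $z\notin N$, let $P^{+z}$ be the problem obtained by adding $z$ as a null artist.

An \textbf{index} $I$ assigns to each problem a nonzero vector $I(P)\in\mathbb{R}_{+}^{N}$. It induces the \textbf{shares} and the \textbf{rewards}
\[
s^{I}(P)=\frac{I(P)}{\sum_{k\in N}I_{k}(P)}\quad\text{and}\quad R^{I}(P)=m\,s^{I}(P).
\]
We omit the superscript when the index is understood.

\section{The Shapley index}

The \textbf{Shapley index} is given by
\[
Sh_{i}(P)=\sum_{j\in F_{i}}\frac{1}{|L^{j}|}.
\]
It is the value (Shapley, 1953) of the game $S\mapsto|\{j\in M:L^{j}\subseteq S\}|$, and it coincides with its own rewards. The \textit{pro-rata} index of artist $i$ is $\sum_{j}t_{ij}$, and her \textit{user-centric} index is $U_{i}(P)=\sum_{j}\left(t_{ij}/\sum_{k}t_{kj}\right)$.

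The main theorem of BM uses four axioms.

\axiom{Additivity} For disjoint $P$ and $P^{\prime}$, $I(P\oplus P^{\prime})=I(P)+I(P^{\prime})$.

\axiom{Reasonable lower bound} For each $P$ and each $C\subseteq M$, the rewards of the artists in $\bigcup_{j\in C}L^{j}$ add up to at least $|C|$.

\axiom{Equal global impact of users} For each $P$ with $m\geq 2$, the sum of the artists' indices after one user is deleted is the same whichever user is deleted.

\axiom{Symmetry on fans} For each $P$, $F_{i}=F_{i^{\prime}}$ implies $I_{i}(P)=I_{i^{\prime}}(P)$.

\medskip\noindent\textbf{Theorem A} (BM, Theorem 1). \textit{The Shapley index satisfies these four axioms. Any index that satisfies them is, for each $N$, a positive multiple of the Shapley index, so that $R^{I}=Sh$.}

\medskip

We shall also meet the following variants. A \textit{weight system} $w$ assigns a number to each one-user problem. This number must be $1$ unless $n\geq 2$ and the user is an omnivore, in which case it may be any element of $[0,\frac{n}{n-1}]$. The associated \textbf{omnivore-weighted Shapley index} is
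\[
Sh^{w}(P)=\sum_{j\in M}w(P^{j})\,Sh(P^{j}).
\]
If all the weights in this sum vanish, all users are omnivores, and we set $Sh^{w}(P)=Sh(P)$ instead.

\begin{proposition}
\label{weighted} Every omnivore-weighted Shapley index satisfies reasonable lower bound and symmetry on fans.
\end{proposition}

\begin{proof}
Symmetry on fans is clear. Let $C\subseteq M$ and $S=\bigcup_{j\in C}L^{j}$. The bound is trivial if $C=\varnothing$ or $S=N$. Otherwise no member of $C$ is an omnivore, so these users contribute $|C|$ to the artists in $S$ and nothing to the rest. Each other user contributes at most $1$ to $N\setminus S$; for an omnivore, this is because $|N\setminus S|\leq n-1$. Hence the total share of $S$ is at least $|C|/m$.
\end{proof}

\section{Axiomatic characterizations}

Our first four axioms depend on an index only through its rewards. The first says that a merger should not leave an artist with a smaller share than she had in each of the two markets. Formally,

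\axiom{Lower consistency} For disjoint $P$ and $P^{\prime}$, and each $i\in N$,
\[
s_{i}(P\oplus P^{\prime})\geq\min\{s_{i}(P),s_{i}(P^{\prime})\}.
\]

The second gives each artist at least what her exclusive fans pay, and at most what all her fans pay. Formally,

\axiom{Individual bounds} For each $P$ and each $i\in N$, $|E_{i}|\leq R_{i}(P)\leq|F_{i}|$.

\medskip

The third says that, when two audiences of the same size merge, the outcome should be no closer to that of one than to that of the other. Formally,

\axiom{Equal impact of audiences} For disjoint $P$ and $P^{\prime}$ with the same number of users,
\[
\sum_{i\in N}|s_{i}(P\oplus P^{\prime})-s_{i}(P)|=\sum_{i\in N}|s_{i}(P\oplus P^{\prime})-s_{i}(P^{\prime})|.
\]

The fourth confines symmetry to the simplest problems.

\axiom{One-user symmetry} Symmetry on fans holds when $m=1$.

\medskip

All four follow directly from the hypotheses of Theorem A.

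\begin{proposition}
\label{weaker} The following statements hold.
\begin{enumerate}
\item Additivity implies lower consistency.
\item Reasonable lower bound implies individual bounds.
\item Under equal global impact of users, $\sum_{i}I_{i}(P)$ is a function $\Lambda(N,m)$ of $N$ and $m$ alone. If additivity also holds, so does equal impact of audiences.
\end{enumerate}
\end{proposition}

\begin{proof}
Under additivity, $s(P\oplus P^{\prime})$ is a convex combination of $s(P)$ and $s(P^{\prime})$, which gives the first statement. For the second, take $C=E_{i}$ and $C=M\setminus F_{i}$.

For the third, the axiom says that the total is unchanged when one user is replaced by a new user with arbitrary streams. Two problems with the same $N$ and $m$ can both be turned, by such replacements, into a third problem disjoint from them. So their totals agree. Under additivity, if they are disjoint, the share vector of their merger is then the midpoint of theirs.
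\end{proof}

The next result is the basis of our analysis. It recovers additive scores from the first two axioms.

\begin{proposition}
\label{rep} Let $I$ satisfy lower consistency and individual bounds, and fix $N$ with $n\geq 3$. One can assign to each problem $P$ with artist set $N$ a vector $p(P)\in\mathbb{R}_{+}^{N}$, with sum $W(P)$, so that:
\begin{enumerate}
\item[(a)] $p(P)=W(P)\,s(P)$;
\item[(b)] $p(P\oplus P^{\prime})=p(P)+p(P^{\prime})$ for disjoint $P$ and $P^{\prime}$;
\item[(c)] if $P$ has one user, then $W(P)-p_{i}(P)\leq 1$ for each $i\in N$, and $W(P)=1$ if that user is not an omnivore.
\end{enumerate}
Consequently, whenever the denominator is positive,
\begin{equation}
s(P)=\frac{\sum_{j\in M}W(P^{j})\,s(P^{j})}{\sum_{j\in M}W(P^{j})}. \label{avg}
\end{equation}
\end{proposition}

\begin{proof}
The idea is to measure a problem against audiences of exclusive fans, whose shares are known.

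Fix $P=(N,M,t)$. A \textit{pool} is a countable set $\Omega$ of users outside $M$, partitioned into infinite sets $\Omega_{i}$, $i\in N$. A user in $\Omega_{i}$ streams artist $i$ once and nothing else. Fix a pool. The letter $Q$ will denote a finite subset of $\Omega$, and also the problem formed by its members. We write $q_{i}=|Q\cap\Omega_{i}|$, $q=(q_{i})_{i\in N}$ and $P\oplus\varnothing=P$. By \textit{individual bounds}, $s(Q)=q/|Q|$ if $Q\neq\varnothing$, and
\begin{equation}
q_{i}\leq(m+|Q|)\,s_{i}(P\oplus Q)\leq m+q_{i}. \label{bounds}
\end{equation}
For $i\in N$ and $a\in(0,1)$, define
\[
g_{i}(a)=\sup\{a|Q|-q_{i}:\ s_{i}(P\oplus Q)>a\}.
\]

\medskip\noindent\textit{Step 1. Each $g_{i}$ is bounded and measurable.}

If $s_{i}(P\oplus Q)>a$, then $a(m+|Q|)<m+q_{i}$ by (\ref{bounds}). Thus $g_{i}(a)\leq m$. Let $k$ be the least integer with $(1-a)k>am$, and let $Q$ consist of $k$ members of $\Omega_{i}$. Then $s_{i}(P\oplus Q)\geq k/(m+k)>a$, so
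\[
g_{i}(a)\geq-(1-a)k\geq-am-(1-a)\geq-m.
\]
Finally, $g_{i}$ is the supremum of countably many Borel functions, one for each $Q$, equal to $a|Q|-q_{i}$ for $a<s_{i}(P\oplus Q)$ and to $-\infty$ elsewhere.

\medskip\noindent\textit{Step 2. Let $\Delta=\{\alpha\in\mathbb{R}_{++}^{N}:\sum_{i}\alpha_{i}=1\}$. For almost every $\alpha\in\Delta$,}
\begin{equation}
\sum_{i\in N}g_{i}(\alpha_{i})=0. \label{pexider}
\end{equation}

Almost every $\alpha\in\Delta$ has coordinates that are linearly independent over $\mathbb{Q}$, and differs from the countably many vectors $s(P\oplus Q)$. Fix such an $\alpha$. Let $d(Q)=|Q|\alpha-q$, which belongs to $H=\{y\in\mathbb{R}^{N}:\sum_{i}y_{i}=0\}$.

We claim that, for each finite $Q_{0}\subset\Omega$, the set $\{d(Q):Q\supseteq Q_{0}\}$ is dense in $H$. Write $N=\{1,\dots,n\}$, and let $y\in H$ and $\varepsilon>0$. The numbers $1,\alpha_{1},\dots,\alpha_{n-1}$ are linearly independent over $\mathbb{Q}$. Kronecker's theorem (Hardy and Wright, 1979, Theorem 442) therefore provides arbitrarily large integers $k$, and integers $q_{1},\dots,q_{n-1}$, with $|k\alpha_{i}-q_{i}-y_{i}|<\varepsilon$ for $i<n$. For $q_{n}=k-\sum_{i<n}q_{i}$ we get $|k\alpha_{n}-q_{n}-y_{n}|<n\varepsilon$. If $k$ is large, all the $q_{i}$ exceed $|Q_{0}|$, so they are the counts of some $Q\supseteq Q_{0}$. This proves the claim.

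Suppose that $\sum_{i}g_{i}(\alpha_{i})<0$. By the claim, some $Q$ has $d_{i}(Q)>g_{i}(\alpha_{i})$ for all $i$. By the definition of $g_{i}$, $s_{i}(P\oplus Q)\leq\alpha_{i}$ for all $i$. Both vectors add up to $1$, so $s(P\oplus Q)=\alpha$, which was excluded.

Suppose that $\sum_{i}g_{i}(\alpha_{i})>0$. Choose sets $Q^{i}$, $i\in N$, with $s_{i}(P\oplus Q^{i})>\alpha_{i}$ and $\sum_{i}d_{i}(Q^{i})>0$. By the claim, some $Q\supseteq\bigcup_{i}Q^{i}$ has $d_{i}(Q)<d_{i}(Q^{i})$ for all $i$. Then $d_{i}(Q\setminus Q^{i})<0$, which means that $Q\setminus Q^{i}$ is nonempty and $s_{i}(Q\setminus Q^{i})>\alpha_{i}$. By \textit{lower consistency},
\[
s_{i}(P\oplus Q)\geq\min\{s_{i}(P\oplus Q^{i}),\,s_{i}(Q\setminus Q^{i})\}>\alpha_{i}\quad\text{for all }i.
\]
The shares would add up to more than $1$. Hence (\ref{pexider}) holds.

\medskip\noindent\textit{Step 3. There is $p\in\mathbb{R}^{N}$, with sum $W$, such that $g_{i}(a)=p_{i}-Wa$ for each $i$ and almost every $a$.}

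Fix $i$ and $h\in(0,\frac12)$. As $n\geq 3$, there are two other artists $k$ and $l$. Let $u=h(e^{i}-e^{k})$ and $v=h(e^{i}-e^{l})$, where $e^{i},e^{k},e^{l}$ are unit vectors. For almost every $\alpha\in\Delta$ with $\alpha_{k},\alpha_{l}>h$, equation (\ref{pexider}) holds at $\alpha$, $\alpha+u$, $\alpha+v$ and $\alpha+u+v$. Add the first and last of these equations and subtract the other two. Only the terms in $g_{i}$ survive. By Fubini's theorem,
\[
g_{i}(a)-2g_{i}(a+h)+g_{i}(a+2h)=0\quad\text{for almost every }a\in(0,1-2h).
\]
For $\delta\in(0,1)$, let $G^{\delta}(a)=\frac{1}{\delta}\int_{a}^{a+\delta}g_{i}$ on $(0,1-\delta)$. Integrating, we obtain $G^{\delta}(a)-2G^{\delta}(a+h)+G^{\delta}(a+2h)=0$ whenever $0<a<a+2h<1-\delta$. Being continuous, $G^{\delta}$ is affine. By Lebesgue's differentiation theorem, $G^{\delta}\rightarrow g_{i}$ almost everywhere as $\delta\rightarrow 0$. Convergence at two points implies convergence of the coefficients. Hence $g_{i}(a)=p_{i}-W_{i}a$ almost everywhere, for some constants $p_{i}$ and $W_{i}$.

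By (\ref{pexider}) and continuity, $\sum_{i}(p_{i}-W_{i}\alpha_{i})=0$ on the closure of $\Delta$. At the vertices, this says that each $W_{i}$ equals $\sum_{k}p_{k}$.

\medskip\noindent\textit{Step 4. The vector $p$ is nonnegative and, for every $Q$, including $Q=\varnothing$,}
\begin{equation}
(W+|Q|)\,s(P\oplus Q)=p+q. \label{exact}
\end{equation}

Suppose that $s_{i}(P\oplus Q)>0$. For almost every $a\in(0,s_{i}(P\oplus Q))$ we have $a|Q|-q_{i}\leq g_{i}(a)=p_{i}-Wa$. Letting $a$ increase to $s_{i}(P\oplus Q)$ gives
\begin{equation}
(W+|Q|)\,s_{i}(P\oplus Q)\leq p_{i}+q_{i}. \label{half}
\end{equation}
Take $q_{i}=1$ and $|Q|>-W$. Then (\ref{bounds}) and (\ref{half}) yield $(W+|Q|)/(m+|Q|)\leq p_{i}+1$. Letting $|Q|\rightarrow\infty$, we get $p_{i}\geq 0$. Therefore (\ref{half}) also holds when $s_{i}(P\oplus Q)=0$. Both sides of (\ref{half}) add up over $i$ to $W+|Q|$, so all these inequalities are equalities.

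\medskip\noindent\textit{Step 5. The vector $p$ does not depend on the pool.}

By (\ref{exact}), $p_{i}=\lim_{k}k\,s_{i}(P\oplus Q_{k})$ for any sets $Q_{k}\subset\Omega_{l}$ with $|Q_{k}|=k$, where $l\neq i$. Thus $p$ is unchanged if we pass to a subpool, that is, if we shrink each $\Omega_{l}$ to an infinite subset. Any two pools have disjoint subpools: visit their $2n$ classes cyclically, picking each time a user not picked before. The union of two disjoint pools is a pool having both as subpools. So all pools give the same vector, which we call $p(P)$.

\medskip\noindent\textit{Step 6. Statements (a), (b) and (c) hold.}

Statement (a) is (\ref{exact}) with $Q=\varnothing$.

For (b), take disjoint pools $\Omega$ and $\Omega^{\prime}$ containing no user of $P\oplus P^{\prime}$. Let $g_{i}$, $g_{i}^{\prime}$ and $g_{i}^{\prime\prime}$ be the functions associated with $(P,\Omega)$, $(P^{\prime},\Omega^{\prime})$ and $(P\oplus P^{\prime},\Omega\cup\Omega^{\prime})$. Let $Q\subset\Omega$ and $Q^{\prime}\subset\Omega^{\prime}$ satisfy $s_{i}(P\oplus Q)>a$ and $s_{i}(P^{\prime}\oplus Q^{\prime})>a$. By \textit{lower consistency}, $s_{i}(P\oplus P^{\prime}\oplus(Q\cup Q^{\prime}))>a$. Hence $g_{i}^{\prime\prime}\geq g_{i}+g_{i}^{\prime}$. Put $x=p(P\oplus P^{\prime})-p(P)-p(P^{\prime})$. By Step 3 and continuity, $x_{i}\geq a\sum_{k}x_{k}$ for all $i$ and all $a\in[0,1]$. Taking $a=0$ gives $x\geq 0$. Taking $a=1$ and adding over $i$ gives $\sum_{k}x_{k}\leq 0$. Thus $x=0$.

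For (c), let $j$ be the only user of $P$, and let $Q$ consist of $k\geq 0$ members of $\Omega_{i}$. By \textit{individual bounds}, $s_{i}(P\oplus Q)\geq k/(k+1)$, with equality if $i\notin L^{j}$. By (\ref{exact}),
\[
p_{i}\geq\frac{k}{k+1}(W-1),\quad\text{with equality if }i\notin L^{j}.
\]
Letting $k\rightarrow\infty$ gives $W-p_{i}\leq 1$. If $i\notin L^{j}$, the cases $k=0$ and $k=1$ give $p_{i}=0$ and $W=1$.
\end{proof}

We are ready for the main result.

\begin{theorem}
\label{main} An index $I$ satisfies lower consistency, individual bounds, equal impact of audiences and one-user symmetry if and only if $R^{I}=Sh$. For problems with at least three artists, it suffices to impose equal impact of audiences on mergers of two one-user problems.
\end{theorem}

\begin{proof}
By Theorem A and Proposition \ref{weaker}, the Shapley index satisfies the axioms. So does every index with the same rewards.

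Conversely, let $I$ satisfy the axioms. In a one-user problem, \textit{individual bounds} gives zero to the artists outside the list, and \textit{one-user symmetry} treats the others equally. Thus $R=Sh$ when $m=1$. There is nothing to prove if $n=1$, so two cases remain.

\medskip\noindent\textit{Case 1: $n\geq 3$.} By (\ref{avg}) and Proposition \ref{rep}(c), it is enough to show that $W(P)=1$ when $P$ consists of one omnivore. Let $P^{\prime}$ consist of another user, who streams a single artist. Then $s(P)\neq s(P^{\prime})$ and
\[
s(P\oplus P^{\prime})=\frac{W(P)\,s(P)+s(P^{\prime})}{W(P)+1}.
\]
The distances from this vector to $s(P^{\prime})$ and to $s(P)$ are in the ratio $W(P):1$. By \textit{equal impact of audiences}, $W(P)=1$.

\medskip\noindent\textit{Case 2: $n=2$.} Let $\sigma(P)=Sh(P)/m$. We first show, by induction, that $s(P)=\sigma(P)$ when $m$ is a power of two. Split $P$ into halves $P^{\prime}$ and $P^{\prime\prime}$. It suffices to see that $s(P)$ is the midpoint of $s(P^{\prime})$ and $s(P^{\prime\prime})$. If these vectors differ, this follows from \textit{equal impact of audiences}, as all share vectors lie on a line. If they coincide, \textit{lower consistency} gives $s(P)\geq s(P^{\prime})$, and hence equality.

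Now let $P$ be arbitrary, and suppose that $s_{i}(P)>\sigma_{i}(P)$ for some $i$. For large $k$, there is a problem $Q$, disjoint from $P$ and made of $2^{k}-m$ exclusive fans of the two artists, such that
\[
\sigma_{i}(P)<\sigma_{i}(Q)=s_{i}(Q)<s_{i}(P).
\]
As $P\oplus Q$ has $2^{k}$ users, $s_{i}(P\oplus Q)=\sigma_{i}(P\oplus Q)<s_{i}(Q)$. This contradicts \textit{lower consistency}. Thus $s(P)\leq\sigma(P)$, and the two vectors are equal.
\end{proof}

Theorem \ref{main} contains the uniqueness part of Theorem A. Indeed, under the hypotheses of the latter, Proposition \ref{weaker} and Theorem \ref{main} give $R^{I}=Sh$, while additivity gives $\Lambda(N,m)=m\Lambda(N,1)$. Hence $I=\Lambda(N,1)\,Sh$.

In Case 1, equal impact served only to fix the weight of omnivores. The next result describes exactly what happens without it.

\begin{theorem}
\label{family} Fix $N$ with $n\geq 3$. On the problems with artist set $N$, an index satisfies lower consistency, individual bounds and one-user symmetry if and only if its rewards are those of an omnivore-weighted Shapley index.
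\end{theorem}

\begin{proof}
By Propositions \ref{weighted} and \ref{weaker}, $Sh^{w}$ satisfies \textit{individual bounds} and \textit{one-user symmetry}. For \textit{lower consistency}, take two disjoint problems. If at least one has positive total weight, the shares in the merger are a convex combination of the shares in the two problems. Otherwise, all three share vectors are uniform.

Conversely, let $I$ satisfy the axioms. As before, $s(P^{j})=Sh(P^{j})$. Proposition \ref{rep} applies, since its proof involves only problems with artist set $N$. Let $w(P^{j})=W(P^{j})$. This is $1$ if $j$ is not an omnivore. For an omnivore, (a) and (c) give $w(P^{j})(1-\frac1n)\leq 1$. So $w$ is a weight system, and (\ref{avg}) gives the result when some weight in $P$ is positive. If none is, all users are omnivores. Repeated use of \textit{lower consistency} then gives $s_{i}(P)\geq\frac1n$ for all $i$, so the shares are uniform, as required.
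\end{proof}

Omnivores can also be handled by asking that an artist whom nobody plays be irrelevant. The pro-rata, user-centric and Shapley indices all meet this requirement. Formally,

\axiom{Independence of null artists} For each $P$, each $z\notin N$ and each $i\in N$, $R_{i}(P^{+z})=R_{i}(P)$.

\begin{corollary}
\label{cor} The following statements hold.
\begin{enumerate}
\item Under lower consistency and individual bounds, $R(P)=\sum_{j\in M}R(P^{j})$ for every problem without omnivores. If independence of null artists also holds, this is true for every problem.
\item An index $I$ satisfies lower consistency, individual bounds, independence of null artists and one-user symmetry if and only if $R^{I}=Sh$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $P$ have no omnivores. If $n\geq 3$, use (\ref{avg}) with all weights equal to $1$. Otherwise every user is an exclusive fan, and \textit{individual bounds} suffices. Under \textit{independence of null artists}, adding a null artist removes all omnivores and changes no reward in $P$ or in any $P^{j}$. The second statement follows, because its axioms give $R(P^{j})=Sh(P^{j})$.
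\end{proof}

We turn to Theorem 3 of BM, which is Theorem A with symmetry on fans replaced by a version of balanced contributions (Myerson, 1980). The latter compares the effects that two artists have on each other by leaving. Some care is needed, because the exclusive fans of a departing artist are left with empty lists, which the model does not allow. Let $P_{-i}$ be obtained from $P$ by deleting artist $i$ and her exclusive fans. We begin with the weakest reading of the axiom, which applies only when no user is lost.

\axiom{Equal impact of artists} For each $P$ and distinct $i,i^{\prime}\in N$ with $E_{i}=E_{i^{\prime}}=\varnothing$,
\begin{equation}
I_{i}(P)-I_{i}(P_{-i^{\prime}})=I_{i^{\prime}}(P)-I_{i^{\prime}}(P_{-i}). \label{bc}
\end{equation}

For the Shapley index, both sides equal $\sum_{j\in F_{i}\cap F_{i^{\prime}}}\left(\frac{1}{|L^{j}|}-\frac{1}{|L^{j}|-1}\right)$, whether or not there are exclusive fans.

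We record two consequences of this axiom and individual bounds. Null artists have index zero, so (\ref{bc}) for the pair $i,z$ in $P^{+z}$ gives
\begin{equation}
I_{i}(P^{+z})=I_{i}(P)\quad\text{whenever }E_{i}=\varnothing. \label{null}
\end{equation}
Suppose that equal global impact of users holds as well. Applying (\ref{null}) to a problem made of omnivores, we get $\Lambda(N,m)=\Lambda(N\cup\{z\},m)$ for $n\geq 2$. Comparing two artist sets with their union, we find positive numbers $\mu(m)$ such that
\begin{equation}
I(P)=\mu(m)R(P)\quad\text{whenever }n\geq 2. \label{scale}
\end{equation}

\begin{theorem}
\label{artists} If an index $I$ satisfies lower consistency, individual bounds and equal impact of artists, then $R^{I}(P)=Sh(P)$ for every problem with at least three artists. If it also satisfies equal global impact of users, then $R^{I}=Sh$.
\end{theorem}

\begin{proof}
\textit{Step 1. An identity.} In a one-user problem, rewards are unaffected by adding null artists. This follows from (\ref{null}) if the list has two or more artists, and from \textit{individual bounds} otherwise. For any problem $B$, let $r(B)=\sum_{j}R(B^{j})$. If $B$ and $B^{\prime}$ share neither artists nor users, let $B|B^{\prime}$ be the problem containing the artists and users of both, with no further streams. It has no omnivores, so Corollary \ref{cor} gives $R(B|B^{\prime})=(r(B),r(B^{\prime}))$.

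Suppose now that neither $B$ nor $B^{\prime}$ has exclusive fans, and let $P=B|B^{\prime}$. Write $I(P)=\lambda R(P)$ and $I(P_{-i})=\lambda_{i}R(P_{-i})$, where $\lambda,\lambda_{i}>0$. For artists $i$ of $B$ and $k$ of $B^{\prime}$, equation (\ref{bc}) reads
\[
(\lambda-\lambda_{k})\,r_{i}(B)=(\lambda-\lambda_{i})\,r_{k}(B^{\prime}).
\]
As $r(B)$ and $r(B^{\prime})$ are nonzero, there is a number $\kappa$, depending on $P$, such that $\lambda-\lambda_{i}=\kappa\lambda R_{i}(P)$ for every artist $i$ of $P$. Hence, for $C\in\{B,B^{\prime}\}$ and distinct artists $i,i^{\prime}$ of $C$, equation (\ref{bc}) becomes
\begin{equation}
r_{i}(C)-r_{i^{\prime}}(C)=\big(1-\kappa r_{i^{\prime}}(C)\big)r_{i}(C_{-i^{\prime}})-\big(1-\kappa r_{i}(C)\big)r_{i^{\prime}}(C_{-i}). \label{kappa}
\end{equation}

\medskip\noindent\textit{Step 2. Lists with two artists.} Call $C$ a \textit{duet} if it has two artists and all its users stream both. Call it \textit{balanced} if the two coordinates of $r(C)$ agree. For a duet with $u$ users, $r_{i}(C_{-i^{\prime}})=r_{i^{\prime}}(C_{-i})=u$. So (\ref{kappa}) says that $C$ is balanced or $\kappa u=1$.

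We claim that there is a finite set $X$ of artists and users such that every one-user duet avoiding $X$ is balanced. We may assume that some one-user duet $B$ is not balanced. Let $X$ consist of its artists and its user. If $B^{\prime}$ is a two-user duet avoiding $X$, then $\kappa=1$ in $B|B^{\prime}$, and therefore $B^{\prime}$ is balanced. Given a one-user duet avoiding $X$, take two more with the same artists and with new, distinct users outside $X$. The three differences between the rewards of the two artists add up to zero in pairs. So all of them vanish, which proves the claim.

\medskip\noindent\textit{Step 3. One-user symmetry.} Let $B$ consist of one omnivore and $\ell$ artists. We show by induction on $\ell$ that $R(B)$ is uniform. The case $\ell=1$ is trivial. For $\ell\geq 2$, let $B^{\prime}$ have three artists $k,k^{\prime},k^{\prime\prime}$ and two users with lists $\{k,k^{\prime}\}$ and $\{k,k^{\prime\prime}\}$, all chosen outside $X$ and $B$. By Step 2,
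\[
r_{k}(B^{\prime})=1,\quad r_{k^{\prime}}(B^{\prime})=\tfrac12,\quad r_{k}(B^{\prime}_{-k^{\prime}})=\tfrac32,\quad r_{k^{\prime}}(B^{\prime}_{-k})=1.
\]
Then (\ref{kappa}) for $k,k^{\prime}$ reads $\frac12=\frac12+\frac{\kappa}{4}$, so $\kappa=0$. By the induction hypothesis, (\ref{kappa}) for $C=B$ gives $r_{i}(B)-r_{i^{\prime}}(B)=\frac{1}{\ell-1}-\frac{1}{\ell-1}=0$. As null artists do not affect one-user rewards, \textit{one-user symmetry} holds.

\medskip\noindent\textit{Step 4. Three or more artists.} Theorem \ref{family} now applies to each $N$ with $n\geq 3$. Let $P$ consist of an omnivore, with weight $w$, and a user whose list has two artists. An artist outside that list has share $\frac{w}{n(1+w)}$ in $P$ and $\frac{1}{2n}$ in $P^{+z}$. There are no exclusive fans, so these shares agree by (\ref{null}). Thus $w=1$, which proves the first statement.

\medskip\noindent\textit{Step 5. Two artists.} Assume \textit{equal global impact of users}, and let $N=\{1,2\}$. If one artist has no exclusive fans, then (\ref{null}), (\ref{scale}) and Step 4 show that she obtains her Shapley reward. So does the other artist. For an arbitrary $P$, let $P^{\prime}$ be obtained by adding an artist $z$ streamed by every user. By (\ref{bc}) and (\ref{scale}),
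\[
R_{1}(P)=R_{1}(P^{\prime})-R_{z}(P^{\prime})+R_{z}(P^{\prime}_{-1}).
\]
The terms on the right are Shapley rewards, because $P^{\prime}$ has three artists and artist $2$ has no exclusive fans in $P^{\prime}_{-1}$. Since $Sh$ satisfies the same equation, $R_{1}(P)=Sh_{1}(P)$, and hence $R(P)=Sh(P)$.
\end{proof}

BM state (\ref{bc}) for all pairs of artists. A natural way to give it that scope is to let users with nothing left to stream cancel their subscriptions. Formally,

\axiom{Equal impact of artists with exit} Equation (\ref{bc}) holds for each $P$ and all distinct $i,i^{\prime}\in N$ such that $P_{-i}$ and $P_{-i^{\prime}}$ each retain a user.

\medskip

The Shapley index satisfies this version too. With it, no substitute for additivity is needed.

\begin{theorem}
\label{exit} If an index $I$ satisfies individual bounds, equal global impact of users and equal impact of artists with exit, then $R^{I}=Sh$.
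\end{theorem}

\begin{proof}
We first show that $\mu$ in (\ref{scale}) is constant. Let $P$ have artists $1,2,3,z$, with $k\geq 1$ users whose list is $\{1,2\}$ and one user whose list is $\{3\}$. By \textit{individual bounds},
\[
I_{1}(P_{-2})=I_{2}(P_{-1})=k\mu(k+1),\qquad I_{3}(P)=I_{3}(P_{-1})=\mu(k+1).
\]
Equation (\ref{bc}) for the pair $1,2$ gives $I_{1}(P)=I_{2}(P)$, so $I_{1}(P)=k\mu(k+1)/2$. The same argument in $P_{-3}$ gives $I_{1}(P_{-3})=k\mu(k)/2$. Equation (\ref{bc}) for the pair $1,3$ says that these two numbers are equal. Thus $\mu(k+1)=\mu(k)$, and $R$ itself satisfies (\ref{bc}) in problems with at least three artists.

We conclude with the induction of Myerson (1980). Let $P$ contain a null artist, and argue on the number of non-null artists. If there is only one, \textit{individual bounds} gives $R(P)=Sh(P)$. Otherwise, (\ref{bc}) applies to any two non-null artists. By the induction hypothesis, $R_{i}(P)-Sh_{i}(P)$ is then the same for all of them. These differences add up to zero, so they vanish. Finally, let $P$ have $n\geq 2$ artists, none of them null. Equation (\ref{bc}) for the pair $i,z$ in $P^{+z}$ gives $R_{i}(P)=R_{i}(P^{+z})=Sh_{i}(P)$.
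\end{proof}

The appendix shows that no axiom can be dropped from Theorems \ref{main}, \ref{family} and \ref{exit}, or from the first statement of Theorem \ref{artists}.

\section{Placing the results in the literature}

Table 1 lists the characterizations of the Shapley rewards for streaming problems that we know of, according to what they assume about merging markets and about normalization.

\begin{center}
\small
\begin{tabular}{|p{5.3cm}|p{3.1cm}|p{4cm}|}
\hline
Result & Merging markets & Normalization \\ \hline
Gon\c{c}alves-Dosantos et al. (2024) & Additivity & Budget balance \\ \hline
BM, Theorems 1--3 & Additivity & Equal global impact of users \\ \hline
Berganti\~{n}os and Moreno-Ternero (2025b), Theorem 3(c) & Additivity & Equal global impact of users \\ \hline
Berganti\~{n}os and Moreno-Ternero (2026), Theorem 2 & Additivity & Budget balance \\ \hline
Theorem \ref{main} & Lower consistency & Equal impact of audiences \\ \hline
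Corollary \ref{cor}; Theorem \ref{artists} ($n\geq 3$) & Lower consistency & None \\ \hline
Theorem \ref{exit} & None & Equal global impact of users \\ \hline
\end{tabular}

\medskip Table 1. Characterizations of the Shapley rewards
\end{center}

Several of the earlier results ask only that null artists obtain nothing, which is less than individual bounds. Together with additivity and their normalization, however, this requirement implies individual bounds at once, since each fee is then divided within the list of the user who paid it.

Corollary \ref{cor} is useful beyond the Shapley index. Under lower consistency, individual bounds and independence of null artists, the reward function is itself an additive, budget-balanced index that gives nothing to null artists. Any characterization that starts from those properties thus applies to it. For instance, requiring one-user rewards to be proportional to streams singles out the user-centric rewards.

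The closest axiom to lower consistency appears in Aziz et al. (2024). Their strong population consistency places each share in the merger between the two original shares. They note that the rule of uncoordinated equal shares, which is $Sh/m$ with lists read as approval ballots, satisfies it, and they prove that it conflicts with unanimity. Theorem \ref{family} supplies a converse to the first observation. With at least three candidates and infinitely many potential voters, any neutral rule satisfying individual bounds and the lower half of their axiom coincides with uncoordinated equal shares whenever no voter approves every candidate.

Deriving additive scores from consistency goes back to Smith (1973) and Young (1975). Formula (\ref{avg}) has the form obtained by Billot et al. (2005); see also Hamze Bajgiran and Owhadi (2021). These two papers assume that the vector for a union lies on the segment joining the vectors for its parts. Lower consistency permits a full-dimensional subset of the simplex whenever the two vectors differ, and in Proposition \ref{rep} the segment is a conclusion. On the other hand, we rely on individual bounds, which those papers do not assume. Two ingredients of our proof have classical antecedents. The functions $g_{i}$ resemble the deviation functions that represent means on the real line (P\'{a}les, 1982). The passage from an adding-up identity such as (\ref{pexider}) to linearity, when there are three or more alternatives, is familiar from Acz\'{e}l and Wagner (1980) and McConway (1981).

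Finally, B\'{e}al and Solal (2009) and Berganti\~{n}os and Moreno-Ternero (2015) axiomatize the Shapley rule for museum passes. For budget-balanced indices, Theorem \ref{exit} is essentially the theorem of Myerson (1980). What we add there is that the normalization follows from the other axioms.

\section{Discussion}

A platform that respects individual bounds, and never lets a merger push an artist below both of her previous shares, must account for subscriptions one by one in every problem without omnivores. For a commercial catalogue that restriction is immaterial. Within this class, the choice between the Shapley and user-centric methods is therefore a choice about how to divide a single fee.

Two examples mark the limits of the analysis. The first shows that Proposition \ref{rep} and Theorem \ref{family} require three artists.

\begin{example}
\label{two}\normalfont Let $N=\{1,2\}$. For a problem $P$ with $c$ omnivores, let
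\[
f_{P}(a)=Sh_{1}(P)-ma+\frac{c}{20}\sin(4\pi a),\qquad a\in[0,1].
\]
This function is strictly decreasing, and $f_{P}(0)\geq 0\geq f_{P}(1)$. Let $I(P)=(a,1-a)$, where $a$ is its zero. Lower consistency holds because $f_{P\oplus P^{\prime}}=f_{P}+f_{P^{\prime}}$. Individual bounds holds because $R_{i}(P)$ is within $c/20$ of $|E_{i}|+c/2$. A single omnivore gives $a=\frac12$, so one-user symmetry holds.

An omnivore and an exclusive fan of artist $1$ give $a=\frac34$. In (\ref{avg}), the omnivore would thus need weight $1$. With a second exclusive fan of artist $1$, the formula would then give $a=\frac56$, which is not a zero of the corresponding function.
\end{example}

The second shows that Theorems \ref{main} and \ref{family}, unlike Theorem A, need infinitely many potential users.

\begin{example}
\label{finite}\normalfont Suppose that the number of potential users is finite, odd and at least three. Let $n\geq 3$, and let $P^{\ast}$ contain all potential users, one with list $\{1,2\}$ and the others with list $\{1\}$. However $P^{\ast}$ is split in two, the Shapley shares of artists $1$ and $2$ lie strictly between their shares in the parts. Moreover, $P^{\ast}$ is not part of a larger problem, and it has no equal halves. Modify the Shapley index only at $P^{\ast}$, by a small transfer from artist $1$ to artist $2$. All the axioms of Theorem \ref{main} continue to hold.
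\end{example}

\section*{Appendix}

\subsection*{Independence of the axioms in Theorems \ref{main} and \ref{family}}

Each of the following indices has rewards different from $Sh$ and satisfies the axioms of Theorem \ref{main} other than the one named.

\textit{Lower consistency.} Use $Sh$ when $m$ is a power of two (including $m=1$), and $U$ otherwise.

\textit{Individual bounds.} Give index $1$ to every artist.

\textit{Equal impact of audiences.} Use $Sh^{w}$, with weight $\frac12$ for omnivores when $n\geq 2$.\footnote{This index is additive, so it also shows that equal global impact of users is needed in Theorem A. The arXiv version of BM uses for that purpose an index with unequal user weights, but such an index violates reasonable lower bound when two users with different weights are exclusive fans of different artists. Equal division among non-null artists, which is used there for additivity, violates that axiom as well. Hence it does not contradict Theorem \ref{exit}.}

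\textit{One-user symmetry.} Use $U$.

The first, second and fourth indices differ from $Sh$ on problems without omnivores when $n\geq 3$, so they also serve for Theorem \ref{family}.

\subsection*{Independence of the axioms in Theorem \ref{artists}}

The pro-rata index shows that individual bounds is needed in the first statement, and $U$ shows that equal impact of artists is needed.

For lower consistency we use a potential, in the spirit of Hart and Mas-Colell (1989). Let $I=Sh$ if $m\neq 2$. If $m=2$, let $D(S)$ be the fraction of the non-null artists in $S\subseteq N$ who have two fans, with $D(S)=1$ if $S$ has no non-null artist. Put
\[
I_{i}(P)=Sh_{i}(P)+D(N)-D(N\setminus\{i\}).
\]
Equal impact of artists is immediate from this form. If there are $\nu\geq 2$ non-null artists, the correction amounts to a transfer of $\frac{1}{\nu(\nu-1)}$ from each artist with one fan to each artist with two. If $\nu=1$, it vanishes. An artist with one fan pays at most $1/\nu$, which does not exceed her Shapley reward, and she pays nothing if that fan is exclusive. Thus $I$ is nonnegative, adds up to $m$, and satisfies individual bounds. It differs from $Sh$ when the lists are $\{1\}$ and $\{1,2\}$. So lower consistency is needed even under equal global impact of users.

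The first statement does not extend to two artists. Let $I_{i}(P)=Sh_{i}(P)+|E_{i}|$ if $n=2$, and $I=Sh$ otherwise. The rewards are those of an omnivore-weighted Shapley index with positive weights, so lower consistency and individual bounds hold. The extra term enters (\ref{bc}) only when $n=3$, and it then lowers both sides by the number of users with list $\{i,i^{\prime}\}$.

\subsection*{Independence of the axioms in Theorem \ref{exit}}

The index $U$ satisfies the first two axioms.

The Shapley value of the game $S\mapsto|\bigcup_{i\in S}F_{i}|^{2}$ is nonnegative and adds up to $m^{2}$. It satisfies (\ref{bc}) because the Shapley value has balanced contributions (Myerson, 1980). So it satisfies the last two axioms. With lists $\{1,2\}$ and $\{3\}$, it rewards artist $3$ with $\frac76$ rather than $1$.

Finally, let $(X_{i})_{i\in N}$ be independent exponential random variables with mean $1$, and let $Z(P)=\sum_{j\in M}\max_{i\in L^{j}}X_{i}$, an empty sum being zero. Define
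\[
I_{i}(P)=\tfrac12\,\mathbb{E}\left[Z(P)^{2}-Z(P_{-i})^{2}\right].
\]
Equal impact of artists with exit is again immediate. Deleting $i$ has the same effect on $Z$ as setting $X_{i}=0$. Integration by parts in $X_{i}$ therefore gives $I_{i}(P)=\mathbb{E}[Z(P)Y_{i}]$, where $Y_{i}$ counts the users whose maximum is attained at $i$. Almost surely, $\sum_{i}Y_{i}=m$ and $|E_{i}|\leq Y_{i}\leq|F_{i}|$. Hence $R_{i}(P)=\mathbb{E}[Z(P)Y_{i}]/\mathbb{E}[Z(P)]$ satisfies individual bounds. With lists $\{1\}$ and $\{1,2\}$, artist $2$ obtains $\frac25$ rather than $\frac12$. So equal global impact of users is needed.

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Acz\'{e}l, J., Wagner, C., 1980. A characterization of weighted arithmetic means. SIAM Journal on Algebraic and Discrete Methods 1, 259--260.

Alaei, S., Makhdoumi, A., Malekian, A., Peke\v{c}, S., 2022. Revenue-sharing allocation strategies for two-sided media platforms: pro-rata vs. user-centric. Management Science 68, 8699--8721.

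Aziz, H., Lederer, P., Lu, X., Suzuki, M., Vollen, J., 2024. Approximately fair and population consistent budget division via simple payment schemes. arXiv:2412.02435.

B\'{e}al, S., Solal, P., 2009. Allocation rules for museum pass programs. MPRA Paper 20103.

Berganti\~{n}os, G., Moreno-Ternero, J.D., 2015. The axiomatic approach to the problem of sharing the revenue from museum passes. Games and Economic Behavior 89, 78--92.

Berganti\~{n}os, G., Moreno-Ternero, J.D., 2024. The Shapley index for music streaming platforms. arXiv:2411.07166.

Berganti\~{n}os, G., Moreno-Ternero, J.D., 2025a. Revenue sharing at music streaming platforms. Management Science. arXiv:2310.11861.

Berganti\~{n}os, G., Moreno-Ternero, J.D., 2025b. New methods to compensate artists in music streaming platforms. arXiv:2510.25275.

Berganti\~{n}os, G., Moreno-Ternero, J.D., 2026. Monotonicity in streaming problems. arXiv:2610.25167.

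Billot, A., Gilboa, I., Samet, D., Schmeidler, D., 2005. Probabilities as similarity-weighted frequencies. Econometrica 73, 1125--1136.

Ginsburgh, V., Zang, I., 2003. The museum pass game and its value. Games and Economic Behavior 43, 322--325.

Gon\c{c}alves-Dosantos, J.C., Mart\'{\i}nez, R., S\'{a}nchez-Soriano, J., 2024. Measures of relevance to the success of streaming platforms. arXiv:2403.08421.

Hamze Bajgiran, H., Owhadi, H., 2021. Aggregation of models, choices, beliefs, and preferences. arXiv:2111.11630.

Hardy, G.H., Wright, E.M., 1979. An Introduction to the Theory of Numbers, fifth edition. Oxford University Press.

Hart, S., Mas-Colell, A., 1989. Potential, value, and consistency. Econometrica 57, 589--614.

McConway, K.J., 1981. Marginalization and linear opinion pools. Journal of the American Statistical Association 76, 410--414.

Myerson, R.B., 1980. Conference structures and fair allocation rules. International Journal of Game Theory 9, 169--182.

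P\'{a}les, Z., 1982. Characterization of quasideviation means. Acta Mathematica Academiae Scientiarum Hungaricae 40, 243--260.

Shapley, L.S., 1953. A value for $n$-person games. In Contributions to the Theory of Games II, Princeton University Press, 307--317.

Smith, J.H., 1973. Aggregation of preferences with variable electorate. Econometrica 41, 1027--1041.

Young, H.P., 1975. Social choice scoring functions. SIAM Journal on Applied Mathematics 28, 824--838.

\endgroup

\end{document}
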